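# The least-variance target of phase function deconvolution in a random universe

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle and Hall (2016) deconvolve data with unknown symmetric errors by assuming that the signal has least variance among the distributions with its phase function. They motivate this assumption by drawing the signal distribution from a "random universe". We ask what the least-variance distribution in such a universe is. Suppose the signal has $m$ independent atoms, drawn from a symmetric density whose characteristic function is positive and either supersmooth or ordinary smooth. Under moment and regularity conditions we show that the assumption fails with probability tending to one as $m\to\infty$, although the signal is almost surely indecomposable. The least-variance distribution collapses to a point, and we find its exact asymptotic variance and limiting shape. For standard normal atoms the variance is asymptotic to $\pi^2/\log m$ and the shape is Bohman's density. For ordinary smooth atoms of order $\beta>1$ the variance is of order $m^{-2/(2\beta+5)}$, and the shape solves an optimal kernel problem. By contrast, when the atoms lie on a regular grid, the rescaled target and signal have the same limit.

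**Some Key Words:** Bohman kernel, errors-in-variables, identifiability, indecomposable distribution, optimal kernel, symmetriser.

**Short title:** Least-variance targets in a random universe.

## 1 Introduction

Suppose we observe copies of $W=X+U$, where $U$ is independent of $X$ and has a positive but unknown characteristic function. The data determine the phase function $\phi_X/|\phi_X|$, which many distributions share. Delaigle and Hall (2016) proposed estimating the one with least variance. Their Theorem 7 shows, under conditions that include uniqueness of this distribution, that their estimator converges to it. The method therefore recovers the signal only if the signal is itself the minimiser.

Their argument for that assumption is that real distributions are irregular. To model irregularity they draw a discrete distribution at random, for example with independent normal atoms and random weights, and they prove that it is almost surely indecomposable. This excludes competitors obtained by removing a symmetric convolution factor. It does not exclude other competitors, and so it leaves open a basic question: what is the least-variance distribution with the same phase function as a random distribution?

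We answer this question, for a large number of atoms, in their normal example and in two general families of symmetric atom distributions. In these families the minimiser does not resemble the signal. To first order it is a deterministic smoothing kernel, with a bandwidth that tends to zero. The bandwidth has the order familiar from deconvolution with known errors, with the distribution of the atoms in the role of the error distribution and the number of atoms in the role of sample size.

The closest earlier work concerns the least variance of an independent $Y$ for which $X+Y$ is symmetric. Kagan et al. (1999) introduced this problem. They showed that $Y$ cannot have smaller variance than $X$ if $X$ is an asymmetric binary variable (see also Pal, 2008), and observed that this can fail for binomial variables. Li (2026) proved the inequality for exponential variables, and for geometric variables with integer-valued $Y$. Madiman and Pollard (2026) gave lower bounds for nonnegative variables, and used symmetric factors to construct examples where the ratio of variances is arbitrarily small. Our results also cover this problem. To our knowledge they give the first exact asymptotics for it, and they do so for distributions with no factors at all. The kernels that arise are classical (Bohman, 1960; Müller, 1984; Terrell, 1990). Our proofs use the deconvolution kernels of Carroll and Hall (1988) and Stefanski and Carroll (1990), and a calculation like those in the $L_1$ theory of Devroye and Györfi (1985).

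Section 2 describes the model, and section 3 contains the main results. Section 4 treats asymmetric atom distributions and regularly spaced atoms, and section 5 discusses the scope of the conclusions. All proofs are in the appendix.

## 2 Models and main assumptions

### 2.1 Phase classes and the least-variance target

Write $\phi_G$ or $\hat G$ for the characteristic function of a distribution $G$. For $F$ with finite support, define the following classes of distributions with finite variance:

$$\mathcal C_+(F)=\{G:\ \phi_G\bar\phi_F\ge0\text{ on }\mathbb R\},\qquad \mathcal C_\pm(F)=\{G:\ \phi_G\bar\phi_F\text{ is real on }\mathbb R\}.$$

The first consists of the distributions that share the phase function of $F$, in the sense of Theorem 7 of Delaigle and Hall (2016). The second allows the phase function to change sign. For independent $X\sim F$ and $Y\sim G$, we have $G\in\mathcal C_\pm(F)$ exactly when $X-Y$ is symmetric, so this is the class studied by Kagan et al. (1999).

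Let $\star$ stand for either $+$ or $\pm$, and put

$$v_\star(F)=\inf\{\operatorname{var}(G):G\in\mathcal C_\star(F)\}.$$

Differentiating at $t=0$ shows that every member of either class has the same mean as $F$. The infimum is therefore attained, by tightness and Fatou's lemma. The minimisers form a compact set with a Borel graph, so they can be chosen measurably. The assumption of Delaigle and Hall (2016), numbered (2.3) in their paper, is:

$$F\text{ is the unique minimiser of variance over }\mathcal C_+(F).\tag{2.1}$$

Forbidding $\phi_G$ to vanish where $\phi_F$ does not would leave $v_+(F)$ unchanged, since $G$ can be replaced by $(1-\epsilon)G+\epsilon F$.

### 2.2 The random universe, and assumptions on the atoms

Let $V_1,V_2,\ldots$ be independent with distribution $F_0$, density $f_0$ and characteristic function $\phi_0$. Independently of them, let $\omega_1,\omega_2,\ldots$ be independent, identically distributed and positive, with $E\omega_1=1$ and $\nu=E\omega_1^2<\infty$. The signal distribution is

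$$F_m=\sum_{j=1}^mP_j\,\delta_{V_j},\qquad P_j=\omega_j\Big/\sum_{k=1}^m\omega_k.\tag{2.2}$$

Exponential $\omega_j$ give weights that are uniform on the simplex, with $\nu=2$. This is the universe of section 5.2 of Delaigle and Hall (2016), conditional on the number of atoms. By their Theorem 1, $F_m$ is almost surely indecomposable.

We assume that

> $f_0$ is symmetric with finite eighth moment, $\phi_0>0$ on $\mathbb R$, and, for some $C$ and $\gamma\ge0$, $|\phi_0^{(k)}(t)|\le C(1+|t|)^\gamma\phi_0(t)$ for all $t$ and $1\le k\le4$. (2.3)

Following Fan (1991), we distinguish a supersmooth and an ordinary smooth case. In each we define a scale $T=T_m\to\infty$. With $c>0$ and $|t|\to\infty$, the two cases are

$$-\log\phi_0(t)\sim c|t|^\beta,\quad\beta>0;\qquad T=\{(\log m)/(2c)\}^{1/\beta},\tag{2.4}$$

$$\phi_0(t)\sim c|t|^{-\beta},\quad\beta>1,\quad\gamma=0;\qquad T=(c^2m)^{1/(2\beta+5)}.\tag{2.5}$$

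Normal and logistic atoms satisfy (2.3) and (2.4). Laplace atoms satisfy (2.3) and (2.5).

Call random distributions $G_m\in\mathcal C_\star(F_m)$ *asymptotically minimal* if $\operatorname{var}(G_m)=v_\star(F_m)+o_p(T^{-2})$. This includes every choice of exact minimisers, so we do not need uniqueness. Write $Q_m$ for the distribution of $TY$ when $Y\sim G_m$, and $L$ for the Lévy metric.

## 3 Collapse of the least-variance target

### 3.1 Supersmooth atom distributions

Let $K_{\rm B}$ be the distribution with density

$$\frac{4\pi\cos^2(x/2)}{(\pi^2-x^2)^2}.$$

Its variance is $\pi^2$, and its characteristic function vanishes outside $(-1,1)$ (Bohman, 1960).

**Theorem 1.** *Assume (2.2), (2.3) and (2.4). For either choice of $\star$, and any asymptotically minimal $G_m$,*

$$T^2v_\star(F_m)\xrightarrow{P}\pi^2,\qquad L(Q_m,K_{\rm B})\xrightarrow{P}0.$$

*In particular, for standard normal atoms, $(\log m)\,v_\star(F_m)\to\pi^2$ in probability.*

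The proof, in Appendix A.2, rests on a sharp transition at frequency $T$. Below $T$ the phase of $F_m$ is so nearly constant that it constrains almost nothing. Above $T$ it rotates randomly, and a distribution with small variance can follow it only by having a negligible characteristic function there. The best competitor is thus the most concentrated distribution whose spectrum lies in $[-T,T]$.

### 3.2 Ordinary smooth atom distributions

Here the transition is gradual, and the cost of following the phase enters the limit. For a real function $\kappa$ and a Borel set $I$, define

$$\|\kappa\|_\beta^2=\frac1{2\pi}\int|u|^{2\beta}\kappa(u)^2\,du,\qquad\Lambda(I)=\Big(\frac\nu\pi\Big)^{1/2}\int_Ix^2f_0(x)^{1/2}\,dx.$$

Put $\lambda=\Lambda(\mathbb R)$, which is finite by (2.3) and the Cauchy–Schwarz inequality. Let $\mathcal K_\pm$ be the class of symmetric distributions with finite variance, and $\mathcal K_+$ the subclass for which $\hat K\ge0$. Define

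$$J(K)=\operatorname{var}(K)+\lambda\|\hat K\|_\beta.\tag{3.1}$$

**Theorem 2.** *Assume (2.2), (2.3) and (2.5). For either choice of $\star$, $J$ has a unique minimiser $K_\star$ over $\mathcal K_\star$, and*

$$\operatorname{var}(K_\star)=\frac{2\beta+1}{2\beta+5}\,J(K_\star).$$

*For any asymptotically minimal $G_m$,*

$$T^2v_\star(F_m)\xrightarrow{P}J(K_\star),\qquad L(Q_m,K_\star)\xrightarrow{P}0,\tag{3.2}$$

*and, for each $a>0$,*

$$T^2\int_{|x|>a}x^2\,dG_m(x)\xrightarrow{P}\|\hat K_\star\|_\beta\,\Lambda(\{|x|>a\}).\tag{3.3}$$

See Appendix A.3 for a proof. The minimiser has two parts. Almost all of its mass lies in a kernel of width $1/T$. A small remainder is spread out in proportion to $f_0^{1/2}$. This remainder supplies the asymmetry that the phase demands, and it carries the fraction $4/(2\beta+5)$ of the variance.

**Remark 1.** Minimising (3.1) over scale shows that $K_\star$ minimises $\operatorname{var}(K)^{2\beta+1}\|\hat K\|_\beta^4$ over $\mathcal K_\star$. The same product determines the optimised asymptotic mean integrated squared error of a second-order deconvolution kernel estimator with error distribution $F_0$; compare Delaigle and Hall (2006). So the target is, to first order, the optimal kernel in $\mathcal K_\star$ for deconvolving the distribution of the atoms.

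For Laplace atoms and the class $\mathcal C_\pm$, everything is explicit.

**Corollary 1.** *Let $f_0(x)=\frac12e^{-|x|}$, and let the weights be uniform on the simplex. Then $K_\pm$ has the triweight density $\frac{35}{32h}(1-x^2/h^2)_+^3$, where $h=360^{2/9}(35/\pi)^{1/9}$, and*

$$m^{2/9}v_\pm(F_m)\xrightarrow{P}h^2/5\approx4.7.$$

The characteristic function of the triweight density changes sign, so the constant for $\mathcal C_+$ is strictly larger.

### 3.3 Consequences for deconvolution

By the law of large numbers, $F_m\to F_0$ and $\operatorname{var}(F_m)\to\operatorname{var}(F_0)>0$. The mean of $F_m$ tends to zero. Theorems 1 and 2 therefore give the following.

**Corollary 2.** *Under the conditions of either theorem, the probability that $F_m$ satisfies (2.1) tends to zero. If $G_m$ is any least-variance member of $\mathcal C_+(F_m)$, then*

$$\operatorname{var}(G_m)/\operatorname{var}(F_m)\xrightarrow{P}0,\qquad L(G_m,F_m)\xrightarrow{P}L(\delta_0,F_0)>0.$$

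For large $m$, an estimator that is consistent for the least-variance target thus attributes almost all the variability of the signal to measurement error. More data cannot correct this, because $m$ counts the atoms of the signal and not the observations.

## 4 Other universes

### 4.1 Asymmetric atom distributions

Symmetry of the atom distribution is not needed for (2.1) to fail. Sampling the atoms destroys every convolution factor of their distribution, but a symmetric factor can still be removed without changing the phase.

**Theorem 3.** *In (2.2), let the $V_j$ have distribution $F_0*H$, where $F_0$ satisfies (2.3) and $H$ is any distribution with finite eighth moment. Then, for each $\epsilon>0$,*

$$P\{v_+(F_m)\le\operatorname{var}(H)+\epsilon\}\to1.$$

*In particular, the probability that $F_m$ satisfies (2.1) tends to zero.*

### 4.2 Regularly spaced atoms

The second universe of Delaigle and Hall (2016, section 5.4) has random weights on a fixed grid. It behaves quite differently.

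**Theorem 4.** *In (2.2), take $V_j=j/m$.*

*(a) As $m\to\infty$, $v_+(F_m)\to1/12$ in probability. Both $F_m$ and any least-variance member of $\mathcal C_+(F_m)$ converge in probability to the uniform distribution on $[0,1]$.*

*(b) If the weights are uniform on the simplex, then for each $m\ge4$, (2.1) fails with probability at least $1/25$.*

Irregularity plays no part in (a). The result holds because the characteristic function of the limiting uniform distribution, once centred, changes sign at each nonzero multiple of $2\pi$.

## 5 Discussion

Our results concern the population target, and they do not contradict good performance in particular finite samples. The collapse can also be slow: for normal atoms, the leading term $\pi^2/\log m$ falls below the signal variance only when $m$ exceeds about $19{,}000$. What they show is that almost sure indecomposability does not justify (2.1), even approximately.

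We have not found a closed form for $K_+$ in Theorem 2. For the grid universe, we have not determined the limiting probability of (2.1).

## A Appendix

### A.1 Notation and two lemmas

For a function or signed measure $u$, write $\hat u$ for its Fourier transform, and $u^e$ and $u^o$ for its even and odd parts. We identify distributions with their densities where these exist. If $\xi\sim K$, then $K_{[T]}$ denotes the distribution of $\xi/T$. Put

$$M_m=\frac1m\sum_{j=1}^m\omega_j\delta_{V_j},\qquad\Delta=M_m-EM_m.$$

Then $F_m$ is a positive multiple of $M_m$. In the setting of section 3, $EM_m=F_0$ and the mean of $F_m$ is $O_p(m^{-1/2})=o_p(T^{-1})$. Hence

$$\int x^2\,dG=\operatorname{var}(G)+o_p(T^{-2}),\quad\text{uniformly in }G\in\mathcal C_\pm(F_m).\tag{A.1}$$

Fix an even $b_0\in C_c^\infty$ that is positive on $(-\frac12,\frac12)$, vanishes elsewhere and has $\int b_0^2=1$. Then $\chi=b_0*b_0$ is positive on $(-1,1)$ and zero elsewhere. It is the characteristic function of the even Schwartz density $k=\hat b_0^{\,2}/(2\pi)$.

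For real, even $\kappa\in C_c^\infty$, define the deconvolution kernel $s_\kappa$ by

$$\hat s_\kappa(t)=\kappa(t/T)/\phi_0(t).$$

Finally, let $w(x)=(1+x^2)^2$ and $N(u)=\|wu\|_2$. The inequality $w(x+y)\le4w(x)w(y)$, with the Cauchy–Schwarz and Minkowski inequalities, gives

$$\int(1+x^2)|u|\le CN(u),\quad\sup w|u*u'|\le4N(u)N(u'),\quad N(u*\mu)\le4N(u)\int w\,d|\mu|.\tag{A.2}$$

Also, $N(K_{[T]})=O(T^{1/2})$ for each Schwartz density $K$.

**Lemma 1.** *If $EV_1^8<\infty$, then $EN(\Delta*u)^2\le CN(u)^2/m$. If (2.3) holds, $T\ge1$ and $\kappa$ is supported in $[-r,r]$, then*

$$N(s_\kappa)^2\le C_\kappa\,T^{1+8\gamma}\sup_{|t|\le rT}\phi_0(t)^{-2}.$$

*Proof.* The function $\Delta*u$ is a centred average of independent elements of a Hilbert space. Therefore

$$EN(\Delta*u)^2\le\frac\nu m\,EN\{u(\cdot-V_1)\}^2\le\frac{16\nu}m\,E\{w(V_1)^2\}\,N(u)^2.$$

For the second bound, Plancherel's identity gives $N(u)^2\le C\sum_{j\le4}\|\hat u^{(j)}\|_2^2$. By (2.3), the first four derivatives of $1/\phi_0$ are bounded by $C(1+|t|)^{4\gamma}/\phi_0(t)$. ∎

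In particular,

$$N(\Delta*s_\kappa)=\begin{cases}O_p\big(m^{(r^\beta-1)/2+o(1)}\big)&\text{under (2.4)},\\ O_p(T^{-2})&\text{under (2.5)}.\end{cases}\tag{A.3}$$

The next lemma turns a nearly nonnegative function with the right phase into a distribution with exactly that phase.

**Lemma 2.** *Assume $EV_1^8<\infty$, and let $\epsilon_m\downarrow0$. Let $S$ be a real, even, integrable function, possibly random, such that*

$$M_m*S=g+R,\qquad g\ge0,\qquad\int g\xrightarrow{P}1,\qquad\sup w|R|=o_p(\epsilon_m).$$

*Then $v_\pm(F_m)\le\{1+o_p(1)\}\int x^2g+O_p(\epsilon_m)$. If also $\hat S\ge0$ with probability tending to one, the same bound holds for $v_+(F_m)$.*

*Proof.* The density $q=2/(\pi w)$ has finite variance, and $\hat q(t)=(1+|t|)e^{-|t|}>0$. Moreover

$$(M_m*q)(x)\ge\frac{q(x)}4\int w^{-1}\,dM_m,$$

and the last integral converges to a positive constant. So, with probability tending to one, $|R|\le\epsilon_mM_m*q$, and $M_m*(S+\epsilon_mq)$ is nonnegative. Its mass is $1+o_p(1)$, and its second moment is $\int x^2g+O_p(\epsilon_m)$. After normalisation, its characteristic function is $\phi_{F_m}$ times a positive multiple of $\hat S+\epsilon_m\hat q$. This factor is real, and it is positive when $\hat S\ge0$. ∎

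### A.2 Proof of Theorem 1

*Step 1. An extremal problem.* We recall a result of Bohman (1960); see also Ehm et al. (2004). If $\hat K$ vanishes outside $(-1,1)$, then

$$\int x^2\,dK\ge\pi^2,\quad\text{with equality only for }K=K_{\rm B}.\tag{A.4}$$

Indeed, by the factorisation theorem of Boas and Kac (1945), such a $K$ has density $|\hat b|^2/(2\pi)$, where $b\in L_2$ vanishes outside $[-\frac12,\frac12]$ and $\int|b|^2=1$. If the second moment is finite then $b\in H^1(\mathbb R)$, and the second moment equals $\int|b'|^2$. By Wirtinger's inequality this is at least $\pi^2$, with equality only when $b$ is a multiple of $\cos\pi u$ on $[-\frac12,\frac12]$.

*Step 2. Upper bound.* Given $\epsilon>0$, choose an even, nonnegative $b\in C_c^\infty(-\frac12,\frac12)$ with $\int b^2=1$ and $\int(b')^2\le\pi^2+\epsilon$. Define $K$ by $\hat K=b*b$. Then $\hat K\ge0$ and $\operatorname{var}(K)\le\pi^2+\epsilon$.

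Choose an even $\theta\in C_c^\infty(-1,1)$ that equals $1$ on the support of $\hat K$. With $S=s_{\hat K}$ we have $\hat S\ge0$ and

$$M_m*S=K_{[T]}+(\Delta*s_\theta)*K_{[T]}.$$

Call the last term $R$. By (A.2) and (A.3), $\sup w|R|=O_p(m^{-d})$ for some $d>0$. Lemma 2, with $\epsilon_m=T^{-3}$, gives

$$T^2v_\pm(F_m)\le T^2v_+(F_m)\le\pi^2+\epsilon+o_p(1).\tag{A.5}$$

*Step 3. High frequencies must vanish.* Fix $u>1$ and put $t=uT$. Consider the random vector

$$m^{1/2}\big(\hat M_m(t),\,\hat M_m(t+1)\big)\in\mathbb C^2.$$

Its mean tends to zero, because $\phi_0(t)$ and $\phi_0(t+1)$ are both $m^{-u^\beta/2+o(1)}$. Its pseudo-covariances tend to zero, because $\phi_0$ vanishes at infinity. Its Hermitian covariance matrix converges to the matrix with diagonal entries $\nu$ and off-diagonal entries $\nu\phi_0(1)$, which is nonsingular since $\phi_0(1)<1$.

The summands are bounded by a multiple of $\omega_j$, so Lindeberg's theorem applies. The limit is a Gaussian vector with a density on $\mathbb C^2$. Consequently, if $\tau_m$ is the sine of the angle between $\hat M_m(t)$ and $\hat M_m(t+1)$, then $1/|\tau_m|=O_p(1)$.

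Since $G_m\in\mathcal C_\pm(F_m)$, the numbers $\phi_{G_m}(t)$ and $\phi_{G_m}(t+1)$ lie on the real lines spanned by $\hat M_m(t)$ and $\hat M_m(t+1)$, respectively. The distance from the first number to the second line is $|\phi_{G_m}(t)|\,|\tau_m|$. Hence, by (A.1) and (A.5),

$$|\phi_{G_m}(t)|\,|\tau_m|\le|\phi_{G_m}(t)-\phi_{G_m}(t+1)|\le\int|x|\,dG_m=O_p(T^{-1}).$$

It follows that $\hat Q_m(u)\to0$ in probability.

*Step 4. Conclusion.* Every subsequence has a further subsequence along which, almost surely, $\limsup\int x^2dQ_m\le\pi^2$ and $\hat Q_m(u)\to0$ for all rational $u>1$. Along it, $Q_m$ is tight. Any weak limit $K$ has $\hat K=0$ outside $(-1,1)$ and second moment at most $\pi^2$.

By (A.4), $K=K_{\rm B}$. Fatou's lemma then gives $\int x^2dQ_m\to\pi^2$. Together with (A.1), this proves the theorem. ∎

### A.3 Proof of Theorem 2

*Step 1. The variational problem.* The functional $J$ is finite at $k$, is lower semicontinuous by Fatou's lemma, and has tight sublevel sets. It therefore attains its minimum over $\mathcal K_\star$.

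If $K$ and $K'$ are both minimisers, then considering $\frac12(K+K')$ gives equality in the triangle inequality for $\|\cdot\|_\beta$. So $\hat K$ and $\hat K'$ are proportional, and they are equal because both are $1$ at the origin.

Dilating $K_\star$ by a factor $h$ changes $J$ to $h^2\operatorname{var}(K_\star)+\lambda h^{-\beta-1/2}\|\hat K_\star\|_\beta$. Stationarity at $h=1$ gives the stated formula for $\operatorname{var}(K_\star)$.

We shall need the fact that

$$J(K_\star)=\inf\{J(K):K\in\mathcal K_\star,\ \hat K\in C_c^\infty\}.\tag{A.6}$$

To see this, let $K^{(n)}$ be the distribution proportional to $k(x/n)\,dK_\star(x)$. Its variance converges to that of $K_\star$, by dominated convergence. Its characteristic function is, up to a factor tending to $1$, the convolution of $\hat K_\star$ with the mollifier $n\chi(nu)/\int\chi$. This function is smooth, is nonnegative if $\hat K_\star$ is, and converges to $\hat K_\star$ in $L_2\{(1+u^2)^\beta du\}$.

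Convolving $K^{(n)}$ with $k_{[n]}$ makes the characteristic function compactly supported. It adds $O(n^{-2})$ to the variance and does not increase $\|\cdot\|_\beta$. This proves (A.6).

*Step 2. A law of large numbers for the odd part.* For real, even $\kappa\in C_c^\infty$, put $Z_\kappa=\Delta^o*s_\kappa$. We show that, for each Borel set $I$,

$$T^2\int_Ix^2|Z_\kappa(x)|\,dx\xrightarrow{P}\|\kappa\|_\beta\,\Lambda(I).\tag{A.7}$$

Assume $\kappa\neq0$, and write $s=s_\kappa$ and $Z=Z_\kappa$. Then

$$Z(x)=\frac1{2m}\sum_{j=1}^m\omega_j\{s(x-V_j)-s(x+V_j)\},$$

and the summands are centred.

The function $cT^{-\beta-1}s(x/T)$ has Fourier transform $cT^{-\beta}\kappa(u)/\phi_0(Tu)$. This converges boundedly to $|u|^\beta\kappa(u)$, so the function converges in $L_2$. It follows that $s^2/\|s\|_2^2$ is an approximate identity, and that

$$\|s\|_2^2\sim c^{-2}T^{2\beta+1}\|\kappa\|_\beta^2=mT^{-4}\|\kappa\|_\beta^2.$$

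As $\beta>1$, the density $f_0$ is bounded and continuous. Therefore, for $x\ne y$,

$$\frac{E\,s(x-V_1)^2}{\|s\|_2^2}\to f_0(x),\qquad\frac{E\{s(x-V_1)s(y-V_1)\}}{\|s\|_2^2}\to0.$$

Since $\hat s$ is supported in an interval of length $O(T)$, we have $\|s\|_\infty\le CT^{1/2}\|s\|_2$. As $T/m\to0$, Lindeberg's condition holds. So, whenever $0$, $|x|$ and $|y|$ are distinct, $T^2Z(x)$ and $T^2Z(y)$ converge jointly to independent centred normal variables. Their variances are $\frac12\nu\|\kappa\|_\beta^2f_0(x)$ and $\frac12\nu\|\kappa\|_\beta^2f_0(y)$. The first has mean absolute value $(\nu/\pi)^{1/2}\|\kappa\|_\beta f_0(x)^{1/2}$.

Let $I$ be bounded and $\ell>0$. By bounded convergence, the mean of $\int_Ix^2\min(T^2|Z|,\ell)\,dx$ converges to the corresponding Gaussian mean, and its variance tends to zero. Since $\sup_xE\{T^2Z(x)\}^2\le C$, removing the truncation changes the integral by at most $C_I/\ell$ in mean. This gives (A.7) for bounded $I$.

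For general $I$, use (A.3) and the bound

$$T^2\int_{|x|>n}x^2|Z|\le T^2N(Z)\Big(\int_{|x|>n}x^4w^{-2}\Big)^{1/2}.$$

*Step 3. Upper bound.* Fix $K\in\mathcal K_\star$ with $\hat K\in C_c^\infty(-A,A)$. Put

$$\kappa_A(u)=\hat K(u)/\chi(u/A),\qquad Z=Z_{\hat K},\qquad Z'=Z_{\kappa_A}.$$

Then $Z=Z'*k_{[AT]}$, so $|Z|\le|Z'|*k_{[AT]}$. The right-hand side is an even majorant of $Z$ with bounded spectrum. Define the even functions

$$D=|Z'|*k_{[AT]}-\Delta^e*s_{\hat K}+T^{-1}k_{[2AT]},\qquad e=K_{[T]}+D.$$

The transform $\hat e$ vanishes outside $[-2AT,2AT]$. Choose an even $\theta\in C_c^\infty$ equal to $1$ on $[-2A,2A]$, and let $S=e*s_\theta$, so that $\hat S=\hat e/\phi_0$. Then

$$M_m*S=e+\Delta*s_{\hat K}+(\Delta*s_\theta)*D=g+R,$$

where

$$g=K_{[T]}+\big(|Z'|*k_{[AT]}+Z\big)+T^{-1}k_{[2AT]}\ge0,\qquad R=(\Delta*s_\theta)*D.$$

By (A.2) and (A.3), the first two terms of $D$ have $N$-norm $O_p(T^{-2})$. The third has $N$-norm $O(T^{-1/2})$. Hence $\sup w|R|=O_p(T^{-5/2})$.

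Next we check the sign of $\hat S$ when $\star=+$. The transforms of the first two terms of $D$ vanish outside $[-AT,AT]$ and are uniformly $O_p(T^{-2})$. The transform of the third is nonnegative everywhere, and on $[-AT,AT]$ it is at least $T^{-1}\min_{|u|\le1/2}\chi(u)$. Since $\hat K\ge0$, we have $\hat S\ge0$ with probability tending to one.

As $Z$ is odd,

$$\int g=1+O_p(T^{-1}),\qquad\int x^2g=T^{-2}\operatorname{var}(K)+\int x^2|Z'|+O_p(T^{-3}).$$

Lemma 2, with $\epsilon_m=T^{-9/4}$, and (A.7) now give

$$T^2v_\star(F_m)\le\operatorname{var}(K)+\lambda\|\kappa_A\|_\beta+o_p(1).$$

Letting $A\to\infty$ and using (A.6), we obtain

$$T^2v_\star(F_m)\le J(K_\star)+o_p(1).\tag{A.8}$$

*Step 4. The phase determines the odd part of a competitor.* Write $G=G_m$ and $\kappa_m=\operatorname{Re}\hat Q_m$. By (A.1) and (A.8), we may work on an event, of probability tending to one, on which $\int x^2dQ_m\le C_0=J(K_\star)+1$. On this event $\kappa_m$ is even, is bounded by $1$, and has Lipschitz constant at most $C_0^{1/2}$.

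Fix $A>0$, and put $\chi_A(u)=\chi(u/A)$ and $\eta=\hat\Delta/\phi_0$. On $[-AT,AT]$, the function $\eta$ agrees with the transform of $\Delta*s_\theta$, for $\theta$ as in Step 3. By (A.2) and (A.3), both its supremum norm and its $L_2$ norm on that interval are $O_p(T^{-2})$.

Now $\hat M_m=\phi_0(1+\eta)$, so $\phi_G\,(1+\bar\eta)$ is real. Thus, with probability tending to one,

$$\operatorname{Im}\phi_G=\frac{\operatorname{Re}\phi_G\,\operatorname{Im}\eta}{1+\operatorname{Re}\eta}\qquad\text{on }[-AT,AT].\tag{A.9}$$

In particular, $\operatorname{Im}\hat Q_m\to0$ in probability, uniformly on $[-A,A]$. If $\star=+$, then $\phi_G$ is a nonnegative multiple of $1+\eta$ on $[-AT,AT]$. In that case $\kappa_m\ge0$ on $[-A,A]$, with probability tending to one.

Extend the definition of $Z_\kappa$ to continuous even $\kappa$, supported in $[-A,A]$, by $\hat Z_\kappa(t)=i\kappa(t/T)\operatorname{Im}\eta(t)$. Plancherel's identity and (A.9) give

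$$\|G^o*k_{[AT]}-Z_{\kappa_m\chi_A}\|_2=O_p(T^{-4}),\qquad\|Z_\kappa-Z_{\kappa'}\|_2\le\|\kappa-\kappa'\|_\infty\,O_p(T^{-2}),$$

where the last $O_p$ term does not depend on $\kappa$ or $\kappa'$.

The function $\kappa_m$ depends on the atoms, so (A.7) does not apply directly. However, by the Arzelà–Ascoli theorem, for each $\epsilon>0$ there is a fixed finite set of smooth even functions, supported in $[-A,A]$, such that $\kappa_m\chi_A$ is always uniformly within $\epsilon$ of one of them. Apply (A.7) to each member of this set, use the two bounds above, and let $\epsilon\to0$. For bounded $I$ this gives

$$T^2\int_Ix^2\,|G^o*k_{[AT]}|\,dx=\|\kappa_m\chi_A\|_\beta\,\Lambda(I)+o_p(1).\tag{A.10}$$

*Step 5. Positivity makes the odd part costly.* Let $O$ be a symmetric open set bounded away from zero, and let $I\subset O$ be compact and symmetric. Put $d=\operatorname{dist}(I,O^c)>0$. Take independent $Y\sim G$ and $\xi\sim k$, and put $Y'=Y+\xi/(AT)$. Expectations in the next display are over $Y$ and $\xi$ only.

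The density of $Y'$ is nonnegative, so its even part dominates the absolute value of its odd part. Hence

$$\begin{aligned}\int_Ix^2|G^o*k_{[AT]}|\,dx&\le E(Y'^2;\,Y'\in I)\\&\le E(Y'^2;\,Y\in O)+C_I\,P(|\xi|\ge dAT)\\&=\int_Ox^2\,dG+(AT)^{-2}\operatorname{var}(k)\,G(O)+o(T^{-2}).\end{aligned}$$

By Chebyshev's inequality, $G(O)\le CT^{-2}$. Combining this with (A.10), we obtain

$$T^2\int_Ox^2\,dG_m\ge\|\kappa_m\chi_A\|_\beta\,\Lambda(I)-o_p(1).\tag{A.11}$$

*Step 6. Conclusion.* Fix the number $a$ in (3.3). Given any subsequence, choose a further one along which (A.1), (A.8), (A.11) and the consequences of (A.9) hold almost surely. We can do this simultaneously for all integers $A$, and all $I$ and $O$ that are finite unions of intervals whose endpoints are rational, infinite or $\pm a$.

Fix an outcome, and let $K$ be any weak limit point of $Q_m$. By Step 4, $K\in\mathcal K_\star$. Along the sequence defining $K$, we have $\kappa_m\to\hat K$ locally uniformly. Letting $I\uparrow O$ and $A\to\infty$ in (A.11), and using Fatou's lemma, gives

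$$\liminf T^2\int_Ox^2\,dG_m\ge\|\hat K\|_\beta\,\Lambda(O).\tag{A.12}$$

Weak convergence also gives, for each $a'>0$,

$$\liminf T^2\int_{|x|\le a'}x^2\,dG_m\ge\operatorname{var}(K).\tag{A.13}$$

Add these inequalities with $O=\{|x|>a'\}$, and let $a'\downarrow0$. The result is $\liminf\int x^2dQ_m\ge J(K)$. By (A.1) and (A.8), $\limsup\int x^2dQ_m\le J(K_\star)$. Hence $K=K_\star$, and (3.2) follows.

Finally, (A.12) and (A.13) give

$$\liminf T^2\int_{|x|>a}x^2dG_m\ge\|\hat K_\star\|_\beta\,\Lambda(\{|x|>a\}),$$

$$\liminf T^2\int_{|x|\le a}x^2dG_m\ge\operatorname{var}(K_\star)+\|\hat K_\star\|_\beta\,\Lambda(\{|x|\le a\}).$$

The right-hand sides add to $J(K_\star)$, which is the limit of the sum of the two integrals. Both bounds are therefore limits, and (3.3) follows. ∎

### A.4 Proof of Corollary 1

Here $c=1$, $\beta=2$, $\nu=2$ and $T=m^{1/9}$. Also $\lambda=32/\pi^{1/2}$ and $\|\hat K\|_2^2=\int(K'')^2$, where $\|\cdot\|_2$ on the left means $\|\cdot\|_\beta$ with $\beta=2$.

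It is known that the triweight density minimises $\int(K'')^2$ among densities with its variance (Müller, 1984; Terrell, 1990). The verification is short. Let $K_0=\frac{35}{32}(1-x^2)_+^3$, which has variance $1/9$. In the distributional sense,

$$K_0''''=\tfrac{35}{32}(72-360x^2)+\mu,\qquad\mu=\tfrac{35}{32}\big\{(360x^2-72)1_{\{|x|>1\}}\,dx+48(\delta_1+\delta_{-1})\big\}.$$

The measure $\mu$ is nonnegative and is carried by $\{K_0=0\}$. So, for any symmetric density $K$ with variance $1/9$ and $K''\in L_2$,

$$\int K_0''(K-K_0)''=\int K\,d\mu\ge0.$$

It follows that $\int(K'')^2\ge\int(K_0'')^2=35$.

It remains to minimise $h^2/9+35^{1/2}\lambda h^{-5/2}$ over $h>0$. The minimum occurs at $h^{9/2}=360(35/\pi)^{1/2}$, and its value is $h^2/5$. ∎

### A.5 Proof of Theorem 3

By translation we may assume that $H$ has mean zero. Now $EM_m=F_0*H$. Keep $T\ge1$ fixed, and choose an even $\theta\in C_c^\infty$ equal to $1$ on $[-1,1]$. With $S=s_\chi$ we have $\hat S\ge0$ and

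$$M_m*S=H*k_{[T]}+(\Delta*s_\theta)*k_{[T]}.$$

By Lemma 1 and (A.2), the last term $R$ satisfies $\sup w|R|=O_p(m^{-1/2})$. Lemma 2, with $\epsilon_m=m^{-1/4}$, gives

$$v_+(F_m)\le\operatorname{var}(H)+T^{-2}\operatorname{var}(k)+o_p(1).$$

Since $T$ is arbitrary, the first claim follows. The second holds because $\operatorname{var}(F_m)\to\operatorname{var}(H)+\operatorname{var}(F_0)$ in probability. ∎

### A.6 Proof of Theorem 4

(a) By the law of large numbers, $F_m$ converges in probability to the uniform distribution on $[0,1]$, together with its first two moments. Pass to a subsequence on which the convergence is almost sure. The minimisers have the same mean as $F_m$ and no larger variance, so they are tight.

Let $Y$ have any limiting distribution of the minimisers. Then $E(Y-\frac12)^2\le1/12$, and

$$E\{e^{it(Y-1/2)}\}\,\frac{\sin(t/2)}{t/2}\ge0\quad\text{for all }t.$$

The second factor changes sign at $t=2\pi j$ for each integer $j\neq0$. By continuity the first factor vanishes at these points. Hence the fractional part $\{Y\}$ is uniformly distributed.

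Now $|Y-\frac12|\ge|\{Y\}-\frac12|$, with equality only if $Y\in[0,1]$. Since $E(\{Y\}-\frac12)^2=1/12$, the variable $Y$ is uniform on $[0,1]$. Fatou's lemma then gives $v_+(F_m)\to1/12$.

(b) Rescale the grid to $1,\ldots,m$, and take the $\omega_j$ to be exponential. The events $P_2>4P_1$ and $P_{m-1}>4P_m$ are independent, and each has probability $1/5$. When both occur, choose $\alpha$ with

$$4<\alpha<\min(P_2/P_1,\ P_{m-1}/P_m),$$

and put

$$s=\delta_2+\delta_{-2}-\alpha(\delta_1+\delta_{-1})+2(\alpha-1)\delta_0,\qquad G=F_m*(\delta_0+\epsilon s).$$

The masses of $G$ outside $\{1,\ldots,m\}$ are $\epsilon P_1$, $\epsilon(P_2-\alpha P_1)$, $\epsilon(P_{m-1}-\alpha P_m)$ and $\epsilon P_m$, all of which are positive. The other masses are $P_j+O(\epsilon)$, and $s$ has total mass zero. So $G$ is a probability distribution for small $\epsilon>0$.

For such $\epsilon$ we also have $1+\epsilon\hat s>0$, so that $G\in\mathcal C_+(F_m)$. Finally,

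$$\operatorname{var}(G)=\operatorname{var}(F_m)-2\epsilon(\alpha-4)<\operatorname{var}(F_m),$$

and (2.1) fails. ∎
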